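\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{Unbiased Sampling of Dependency Trees\\ in Nearly Quadratic Worst-Case Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbiased samplers of non-projective dependency trees come in two kinds. Those based on random walks are often fast on average, but a single run can take arbitrarily long. Those based on determinants have a guaranteed runtime, but are as slow as matrix multiplication. \citet{stanojevic} asked for a sampler that is both fast and predictable.

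We prove that the usual design forces this choice, and we give a different design that avoids it. An unbiased sampler whose random steps are coin flips or categorical draws with computed probabilities needs $\Omega(n^\omega)$ operations in the worst case, where $\omega$ is the matrix multiplication exponent. This is tight, and it holds even if all weights lie between $1$ and $2$. Our sampler instead draws $n$ uniform real numbers and maps them deterministically to a tree with exactly the right distribution. Every run ends within $\bigO(n^2\log^2 n\log^2(nW))$ operations, where $W$ is the ratio of the largest weight to the smallest. Up to logarithmic factors, this is the time needed to read the weights. Both results hold with and without the single-root constraint.
\end{abstract}

\section{Introduction}

A graph-based dependency parser gives a weight to each of the $n^2$ possible edges of a sentence with $n$ words. These weights define a distribution over spanning trees, and most treebanks further require a single edge at the ROOT node. \citet{zmigrod} and \citet{stanojevic} studied how to sample from the constrained distribution. Their algorithms build on two classical ones: the random walk sampler of \citet{wilson} and the determinant sampler of \citet{colbourn}.

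Neither is fully satisfactory. Wilson's algorithm has only an expected runtime, and stopping it at a deadline leaves us without a sample. Colbourn's algorithm always finishes on time, but it takes $\bigO(n^3)$ operations, or $n^{\omega+o(1)}$ with fast matrix multiplication. \citet{stanojevic} names this as the main limitation of his work. He observes that we seem forced to pick one of the two paradigms, and raises the possibility of a third. Faster samplers have been found for special classes of graphs, but each of them either has an unbounded runtime or is slightly biased. To our knowledge no unbiased sampler with a worst-case bound below $n^\omega$ was known, even for undirected graphs with weights between $1$ and $2$.

In this paper we explain why, and we supply the third paradigm. Our contributions are:
\begin{enumerate}
\item[(i)] a proof that every unbiased sampler driven by coin flips takes $\Omega(n^\omega)$ operations in the worst case, so that the exponent of Colbourn's algorithm is optimal in this class (Theorem~\ref{thm:lower});
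\item[(ii)] an unbiased sampler of spanning trees that lies outside this class and has nearly quadratic worst-case runtime (Theorem~\ref{thm:span});
\item[(iii)] an extension to single-root dependency trees with the same runtime (Theorem~\ref{thm:dep}), which also gives bounded-time perfect sampling from the stationary distribution of a Markov chain.
\end{enumerate}

Both sides of the result concern the factor $1/Z$ in the probability of a tree, where the partition function $Z$ is a determinant. With finitely many coin flips, that factor can only come from dividing by a multiple of $Z$. With real random numbers it can come for free, as the Jacobian of a linear map. We multiply a random vector by the transposed Laplacian, and then locate the result in a tiling of $\R^n$ whose tiles are labelled by trees. The main work is to design a tiling in which the tile can always be found quickly.

\section{Distributions over Dependency Trees}
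\label{sec:defs}

The words are $1,\dots,n$, with $n\ge2$, and ROOT is $0$. The edge $e=(v,a)$ states that word $v$ has head $a\ne v$, and it has a weight $\phi(e)\ge0$. We treat it as an arc from $v$ to $a$, because the algorithms below move from dependents to heads.

A \textbf{spanning tree} has one arc leaving each word and no cycle. A \textbf{dependency tree} is a spanning tree with exactly one arc into ROOT. The weight of a tree is $\phi(t)=\prod_{e\in t}\phi(e)$. The total weights of spanning and dependency trees are $Z_T$ and $Z_D$, and we assume that the relevant one is positive. A sampler is \textbf{unbiased} if it returns each tree $t$ of the required kind with probability exactly $\phi(t)/Z_T$, respectively $\phi(t)/Z_D$.

\textbf{Runtime} counts arithmetic operations, comparisons, memory accesses and random draws at unit cost, as in the analysis of Colbourn's algorithm. A \textbf{worst-case} bound must hold for every outcome of the random draws.

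The \textbf{head chain} $Q$ is a Markov chain that moves from a word to one of its possible heads. For spanning trees its states are $0,\dots,n$, and
\[
Q(v,a)=\frac{\phi(v,a)}{\sum_{b}\phi(v,b)},\qquad Q(0,v)=\frac1n .
\]
For dependency trees its states are the words alone, and $Q(v,a)=\phi(v,a)/\sum_{b\neq0}\phi(v,b)$. We assume that $Q$ is irreducible, which is automatic for spanning trees. We write $\pi$ for its stationary distribution.

The \textbf{hitting bound} $H\ge n$ is any known upper bound on the expected time that $Q$ needs to get from one state to another. Weights that are exponentials of scores are all positive. In that case each step hits any given other state with probability at least $1/(nW)$, where $W=\max\phi/\min\phi$, so we can take $H=nW$.

\begin{lemma}
\label{lem:cut}
Every nonempty proper set $S$ of states satisfies $\sum_{v\in S,\,a\notin S}\pi_vQ(v,a)\ge 1/(2H)$. In particular $\pi_v\ge1/(2H)$ for all $v$.
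\end{lemma}
\pf The sum is the long-run frequency of exits from $S$. Fix one state inside $S$ and one outside. A round trip between them has expected length at most $2H$ and contains an exit. \eop

\section{Previous Work on Sampling Spanning Trees}

\subsection{Random Walks and Determinants}

Wilson's algorithm erases the loops of random walks, and its expected runtime is governed by the mean hitting time. \citet{colbourn} choose heads one at a time from their conditional marginals, and show how to do so in matrix multiplication time. It is known that $2\le\omega<2.372$ \citep{alman}, and a recent preprint lowers the upper bound to $9/4$ \citep{openai}. Either sampler handles dependency trees if the ROOT edge is first drawn from its marginal \citep{stanojevic}.

For undirected graphs, \citet{durfee} and \citet{schild} obtain better expected runtimes, and \citet{anari21} obtain nearly linear time with a small bias. For Eulerian multigraphs, \citet{gao}, improving on \citet{anari26}, obtains nearly linear worst-case time, again with a small bias.

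\subsection{Rotor-Routing}

The closest relatives of our sampler come from chip-firing. The sandpile group of a graph acts freely and transitively on its spanning trees by rotor-routing \citep{hlmppw}. \citet{baker} sample a uniform tree of an undirected graph by drawing a random element of this group, which they obtain from a Smith normal form. \citet{abks} tile the continuous analogue of the group with one parallelotope per tree.

Section~\ref{sec:tiling} gives a continuous, directed version of these facts, and Lemma~\ref{lem:compare} is a form of the least action principle \citep{friedrich}. \citet{hp} bound the error of a rotor walk by a sum of gradients of a harmonic function, and we use a bound of the same form. Letting each edge act at its own frequency is reminiscent of the weighted push-relabel algorithm of \citet{bbst}. The new ingredients are the rank-based schedule of edges, the estimate in Lemma~\ref{lem:key} that makes it work for arbitrary directed weights, and the resulting sampler.

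\section{Coin Samplers Need Matrix Multiplication Time}
\label{sec:lower}

A \textbf{coin sampler} is a program that uses real constants, the operations $+,-,\times,\div$, comparisons, and one random instruction: flip a coin whose probability of heads is a previously computed number $q\in[0,1]$. A categorical draw is a sequence of such flips. The samplers of Wilson and Colbourn, their single-root versions, and all hybrids of them are coin samplers.

\begin{theorem}
\label{thm:lower}
Let $O$ be any nonempty open set of positive weight vectors for $n$ words. Suppose that on $O$ a coin sampler is unbiased, for spanning trees or for dependency trees, and always halts within $s$ steps. Then $s=\Omega(n^\omega)$, with an absolute constant.
\end{theorem}

We use two known facts.
\begin{description}
\item[Matrix-Tree Theorem] \citep{tutte,koo}. We have $Z_T=\det L$, where $L_{vv}=\sum_a\phi(v,a)$ and $L_{va}=-\phi(v,a)$ for words $v\ne a$. To obtain $Z_D$, omit $\phi(v,0)$ from $L_{vv}$ and then replace the first column by $(\phi(v,0))_v$.
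\item[Multiples of the determinant] \citep[\S3]{andrews}. A division-free arithmetic circuit over $\R$ that computes a nonzero polynomial multiple of the determinant of an $n\times n$ matrix of variables has $\Omega(n^\omega)$ multiplication gates. Linear combinations are free. Andrews states the bound in terms of the border rank of $n\times n$ matrix multiplication, which is at least $n^\omega$ \citep{bini}.
\end{description}

\pf Let $Z$ be $Z_T$ or $Z_D$. In both cases the $n^2$ matrix entries are linearly independent linear forms in the $n^2$ weights. For $Z_D$ this holds because the rows sum to zero before the replacement, so the deleted column is determined by the others. Hence $Z$ is the determinant of a matrix of variables, up to an invertible linear substitution. In particular $Z$ is irreducible of degree $n$.

Unroll the program into a finite tree of depth at most $s$. A rational function is either identically zero or has a constant nonzero sign on some nonempty open subset of $O$. Going down the tree, shrink $O$ in this way for every tested value, every divisor, and every coin probability and its complement. Afterwards the nodes reached with positive probability are the same for all weights in $O$. Discard all other nodes.

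Represent each computed value as $f_1/f_2$, keeping the polynomials $f_1$ and $f_2$ separately and never cancelling. Each step costs at most three multiplications of polynomials. No $f_2$ is the zero polynomial, because the program does not divide by zero.

Fix a tree $t$ of the required kind. Its probability is a finite sum, over leaves, of products of factors $q$ and $1-q$. This sum equals $\phi(t)/Z$ on an open set, and so the two are equal as rational functions. Suppose that no coin probability has a denominator divisible by $Z$. Since $Z$ is irreducible, the sum can be written as $f_1/f_2$ with $Z\nmid f_2$. Then $\phi(t)f_2=Zf_1$ gives $Z\mid\phi(t)$. This is impossible, because $\phi(t)$ is a product of variables and $n\ge2$.

So the denominator of some coin probability is a nonzero multiple of $Z$. The path to that coin computes it with at most $3s$ multiplications, and Andrews' bound applies. \eop

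The exponent is tight by \citet{colbourn}. We may take $O$ to be the set where all weights lie in $(1,2)$. There Wilson's walks take $\bigO(n)$ steps on average, and yet every unbiased coin sampler has runs of length $\Omega(n^\omega)$.

\section{Sampling Spanning Trees with Tapes}

We now allow the sampler to draw uniform real numbers and compute with them. In \S\ref{sec:tiling} we construct the tiling, and in \S\ref{sec:route} we give a procedure that finds a tile. In \S\ref{sec:key} we show that the procedure is fast when the weights are suitably scaled. In \S\ref{sec:scale} we compute that scaling, and \S\ref{sec:sampler} assembles the sampler.

\subsection{Networks and Tapes}

A \textbf{network} has a set $V$ of at most $n$ nodes, a sink $o\notin V$, and arcs $e=(v,a)$ with $v\in V$ and weights $c_e>0$. There are no loops or parallel arcs, and every node can reach $o$. In formulas, $v$ and $a$ denote the two ends of $e$. An arc is \emph{inner} if $a\ne o$. For a function $f$ on arcs and a function $g$ on nodes with $g_o=0$, put
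\[
\dv f(b)=\sum_{e\text{ out of }b}f_e-\sum_{e\text{ into }b}f_e\quad(b\in V),\qquad \nabla_eg=g_v-g_a .
\]
Rearranging the sum gives
\begin{equation}
\sum_{b\in V}g_b\,\dv f(b)=\sum_e f_e\nabla_eg. \label{eq:parts}
\end{equation}
The Laplacian is $(Lg)_v=\sum_{e\text{ out of }v}c_e\nabla_eg$. It has $\det L>0$, and all entries of $L^{-1}$ are non-negative. By \eqref{eq:parts}, the function $f_e=c_eu_v$ has divergence $L^\top u$.

A \textbf{tape} for $v$ divides the real line, or its positive half, into \emph{cells} $(\alpha,\beta]$. Each cell is labelled by an arc leaving $v$. Every bounded interval meets finitely many cells, and $0$ is an endpoint. A \textbf{position} $\ell\in\R^V$ picks a point on each tape. Let $F_e(\ell)$ be the length of the part of the tape between $0$ and $\ell_v$ that is labelled $e$, taken negative if $\ell_v<0$. Put
\[
\Psi(\ell)=\dv F(\ell).
\]
Thus advancing $\ell_v$ within a cell labelled $(v,a)$ sends mass from $v$ to $a$. Let $t(\ell)$ be the set of labels of the cells that contain the points $\ell_v$. We call $\ell$ \textbf{acyclic} if $t(\ell)$ has no cycle, in which case it is a spanning tree directed to $o$.

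Every arc has a \textbf{period} $k_e$. Arcs into the sink have period $1$. The $r$-th heaviest inner arc leaving $v$ has period $2^{\lfloor\log_2r\rfloor}$, with ties broken in a fixed way. The periods do not change if all arcs leaving a node are rescaled by a common factor. They all divide $N=2^{\lfloor\log_2n\rfloor}$. A node has at most $k$ inner arcs of period $k$, so
\begin{equation}
\sum_e 1/k_e\le n(2+\log_2n). \label{eq:harmonic}
\end{equation}

\subsection{Periodic Tapes Tile Space with Trees}
\label{sec:tiling}

The \textbf{periodic tape} of $v$ consists of \emph{rounds} $j\in\mathbb Z$, laid out in order, with round $0$ starting at the point $0$. Round $j$ has one cell of length $c_ek_e$ for each arc $e$ leaving $v$ with $k_e\mid j$, in a fixed order of increasing period. Let $\theta_v$ be the round that contains $\ell_v$. Counting cells gives
\begin{equation}
F_e(\ell)=c_e\theta_v+\xi_e,\qquad 0\le\xi_e\le c_ek_e. \label{eq:xi}
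\end{equation}
Let $d_v=\sum_{e\text{ out of }v}c_e$. The tape repeats after length $Nd_v$, of which $Nc_e$ is labelled $e$. Therefore
\begin{equation}
\Psi\big(\ell+N(d_vm_v)_v\big)=\Psi(\ell)+NL^\top m\qquad\text{for all } m\in\mathbb Z^V. \label{eq:period}
\end{equation}

\begin{lemma}
\label{lem:compare}
If $\ell$ is acyclic and $\Psi(\ell')\ge\Psi(\ell)$, then $\ell'\ge\ell$.
\end{lemma}
\pf Suppose that $S=\{v:\ell_v>\ell'_v\}$ is nonempty, and put $\Delta_e=F_e(\ell)-F_e(\ell')$. The sum of $\Psi(\ell)-\Psi(\ell')$ over $S$ equals the sum of $\Delta_e$ over arcs leaving $S$ minus its sum over arcs entering $S$. Leaving arcs have $\Delta_e\ge0$ and entering arcs have $\Delta_e\le0$. Some arc $(v,a)$ of the tree $t(\ell)$ leaves $S$. It has $\Delta_e>0$, since it labels an interval just to the left of $\ell_v$. So the sum is positive, a contradiction. \eop

\begin{lemma}
\label{lem:tiling}
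For every $x\in\R^V$ there is exactly one acyclic position $\ell^*(x)$ with $\Psi(\ell^*(x))=x$. If $u$ is uniform on an axis-parallel cube of side $N$, then $t(\ell^*(L^\top u))$ equals the spanning tree $t$ with probability $\prod_{e\in t}c_e/\det L$.
\end{lemma}
\pf Uniqueness follows from Lemma~\ref{lem:compare}. For existence, note that $\Psi$ is continuous and, by \eqref{eq:period}, differs from the linear map $\ell\mapsto L^\top(\ell_v/d_v)_v$ by a bounded amount. Since $L^{-1}\ge0$, the set $\{\ell:\Psi(\ell)\ge x\}$ is nonempty, closed and bounded below. Choose a point of it that minimizes $\sum_v\ell_v$. If $\Psi(\ell)_v>x_v$, we could decrease $\ell_v$ slightly, as this lowers no other coordinate of $\Psi$. If $t(\ell)$ had a cycle, we could move all its nodes back by the same small amount without changing $\Psi$. So $\ell$ is acyclic and $\Psi(\ell)=x$.

Now fix $t$, and let $\Omega_t$ be the set of $\ell\in\prod_v(0,Nd_v]$ with $t(\ell)=t$. It is a union of boxes, each a product of cells, and has volume $N^{|V|}\prod_{e\in t}c_e$. On each box $\Psi$ is affine with matrix $I-M_t$, where $(M_t)_{av}=1$ if $(v,a)\in t$ and all other entries are $0$. The matrix $M_t$ is nilpotent, so the Jacobian is $1$. As $\Psi$ is injective on acyclic positions, the set $(L^\top)^{-1}\Psi(\Omega_t)$ has volume $N^{|V|}\prod_{e\in t}c_e/\det L$.

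By \eqref{eq:period} and injectivity, the set of all $u$ that give the tree $t$ is the disjoint union of the translates of this set by $N\mathbb Z^V$. It therefore meets every cube of side $N$ in that same volume. \eop

\subsection{Finding the Tile: \textsc{Route}}
\label{sec:route}

It remains to compute $\ell^*(x)$. The \emph{next arc} of $v$ is the label of the cell immediately to the right of $\ell_v$. The \emph{room} of $v$ is the positive distance from $\ell_v$ to the right end of that cell. Algorithm~\ref{alg:route} works on any tapes and maintains the excess $z=x-\Psi(\ell)$.

\begin{algorithm}[t]
\caption{\textsc{Route}$(\text{tapes},x)$}
\label{alg:route}
\begin{algorithmic}[1]
\State $\ell\gets0$,\ \ $z\gets x$
\While{some node has positive excess}
\State $v\gets$ the first such node
\State follow next arcs from $v$ until reaching $o$, reaching a node with $z<0$, or closing a cycle
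\If{a cycle was closed}
\State advance every node of the cycle by the smallest room on the cycle
\Else\ (the path ends at $b$)
\State $\mu\gets$ the minimum of $z_v$, the rooms on the path before $b$, and $-z_b$ if $b\neq o$
\State advance every node of the path before $b$ by $\mu$
\State $z_v\gets z_v-\mu$, and $z_b\gets z_b+\mu$ if $b\ne o$
\EndIf
\EndWhile
\State \Return $\ell$
\end{algorithmic}
\end{algorithm}

Entries of $z$ only move towards zero. Each iteration uses up a cell or brings an entry of $z$ to zero, so \textsc{Route} halts whenever $\ell$ stays bounded. With dynamic trees, a run that uses up $K$ cells takes $\bigO((n+K)\log n)$ operations. These only add, subtract and compare lengths and excesses. The details are in Appendix~\ref{app:trees}.

\begin{lemma}
\label{lem:route}
On periodic tapes, if $\ell^*=\ell^*(x)\ge0$, then $\ell\le\ell^*$ throughout \textsc{Route}, and \textsc{Route} returns $\ell^*$.
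\end{lemma}
\pf Assume that $\ell\le\ell^*$ before an iteration. Put $\Delta_b=\ell^*_b-\ell_b\ge0$ for nodes and $\Delta_e=F_e(\ell^*)-F_e(\ell)\ge0$ for arcs. Then
\[
\Delta_b=z_b+\sum_{e\text{ into }b}\Delta_e,\qquad\text{and}\qquad \Delta_e\ge\min(\Delta_b,\text{room of }b)\ \text{ if $e$ is the next arc of $b$}.
\]
Every node whose next arc is followed has $z\ge0$. In the path case $\Delta_v\ge z_v\ge\mu$. By induction along the path, every node that advances has $\Delta\ge\mu$.

In the cycle case, let $\mu$ be the smallest room on the cycle and $\nu$ the smallest $\Delta_b$ on it. Suppose that $\nu<\mu$. Every arc of the cycle then has $\Delta_e\ge\nu$. Let $b$ be the first node of the cycle reached from $v$. Besides the cycle arc into $b$, the formula for $\Delta_b$ has another positive term. This term is $z_b$ if $b=v$. Otherwise it is the $\Delta_e$ of the entering path arc, which is positive by induction along the path. So $\Delta_b>\nu$. The next arc of $b$ then has $\Delta_e>\nu$, and so does the next node. Going around the cycle, all its nodes have $\Delta>\nu$, a contradiction.

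Hence $\ell\le\ell^*$ is preserved and \textsc{Route} halts. At the end $z\le0$, that is, $\Psi(\ell)\ge\Psi(\ell^*)$. Lemma~\ref{lem:compare} gives $\ell\ge\ell^*$. \eop

\subsection{The Tile Is Always Close}
\label{sec:key}

If the errors $\xi_e$ in \eqref{eq:xi} were zero, the solution of $\Psi(\ell)=L^\top u$ would lie in the rounds $\theta=u$. Long periods reduce the average number of cells in a round from $n^2$ to $\bigO(n\log n)$, but they enlarge the errors. We show that the errors still move the solution by only $\bigO(n\log H)$ rounds.

Call a network \textbf{balanced} if
\begin{enumerate}
\item[(B1)] $\dv c\ge0$ at every node;
\item[(B2)] the inner arcs have total weight at most $1$;
\item[(B3)] the arcs leaving any nonempty proper subset of $V$ have total weight at least $1/(2H)$.
\end{enumerate}
For example, choose any state $o$ of the head chain as the sink, let $V$ be the other states, and put $c_e=\pi_vQ(v,a)$. Then $\dv c(v)=\pi_oQ(o,v)$, and the network is balanced by Lemma~\ref{lem:cut}. Define
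\[
\Lambda=\lceil\log_2(4nH)\rceil,\qquad B=140\,n\Lambda=\bigO(n\log H).
\]

\begin{lemma}
\label{lem:key}
In a balanced network, let $y\in V$ and let $g$ solve $Lg=\mathbf 1_y$, with $g_o=0$. Then
\[
\sum_ec_ek_e|\nabla_eg|\le B .
\]
\end{lemma}
\pf Write $\delta_e=|\nabla_eg|$ for the \emph{length} of $e$, and recall that $g\ge0$.

\emph{Step 1: overshoots.} Say that $e$ crosses the level $s$ if exactly one of $g_v,g_a$ exceeds $s$. We claim that
\begin{equation}
\sum_{e\text{ crosses }s}c_e|g_a-s|\le1, \label{eq:tanaka}
\end{equation}
a discrete form of Tanaka's formula. Nothing crosses a negative level. For $s\ge0$ let $\psi=\max(g-s,0)$, so that $\psi_o=0$. Checking the four cases gives
\[
\mathbf 1[e\text{ crosses }s]\,|g_a-s|=\mathbf 1[g_v>s]\,\nabla_eg-\nabla_e\psi .
\]
Multiply by $c_e$ and sum. The first term on the right gives $\sum_{v:g_v>s}(Lg)_v\le1$. The sum $\sum_ec_e\nabla_e\psi$ is non-negative by \eqref{eq:parts} and (B1). This proves \eqref{eq:tanaka}.

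Integrating \eqref{eq:tanaka} over $s$ in an interval $I$ gives
\begin{equation}
\sum_{e:\ g_v,g_a\in I}c_e\delta_e^2\le2|I|. \label{eq:energy}
\end{equation}

\emph{Step 2: gaps.} Let $\alpha<\beta$ be consecutive values of $g$ on $V\cup\{o\}$. Taking $s=\alpha$ in \eqref{eq:tanaka} shows that the arcs going up across this gap have total weight at most $1/(\beta-\alpha)$. Letting $s$ increase to $\beta$ shows the same for the arcs going down. There are at most $n$ gaps, so
\begin{equation}
\sum_ec_e\delta_e\le2n. \label{eq:plain}
\end{equation}
If $g$ takes the value $\alpha$ on $V$, then (B3) applies to $\{g\ge\beta\}$ and gives $\beta-\alpha\le2H$. Hence every inner arc has $\delta_e\le2nH$.

\emph{Step 3: ranking by length.} For $w\in V$, let $E_w$ be the set of inner arcs with $|g_w-g_v|\le\delta_e$. We bound $\sum_{e\in E_w}c_e\delta_e$. Arcs with $\delta_e<1$ contribute at most $1$, by (B2). An arc of $E_w$ with $2^j\le\delta_e<2^{j+1}$ has both $g_v$ and $g_a$ within $4\cdot2^j$ of $g_w$. By \eqref{eq:energy}, such arcs contribute at most $2\cdot8\cdot2^j/2^j=16$. By Step 2, at most $\Lambda$ values $j\ge0$ occur. The sum is therefore at most $17\Lambda$.

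Sort the inner arcs leaving each node by increasing length, and let $\sigma_e$ be the rank of $e$ in its list. The first $\sigma_e$ arcs of that list have distinct heads $w$, and $e\in E_w$ for each of them. Summing over $w$ gives
\begin{equation}
\sum_{e\text{ inner}}c_e\sigma_e\delta_e\le17n\Lambda. \label{eq:sigma}
\end{equation}

\emph{Step 4: ranking by weight.} Fix a node and a period $k$ that occurs among its inner arcs. In this step all sums are over the inner arcs leaving that node. Call an arc \emph{short} if $\sigma_e\le k/2$, and \emph{long} otherwise. There are at most $k/2$ short arcs, so at least $k/2$ of the $k$ heaviest arcs are long. Each of these is at least as heavy and at least as long as every short arc of period $k$. So the short arcs of period $k$ contribute no more to $\sum c_e\delta_e$ than the long arcs do, and
\[
\sum_{e:\ k_e=k}c_e\delta_e\le2\sum_{e:\ \sigma_e>k/2}c_e\delta_e .
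\]
Multiply by $k$ and sum over $k$. The powers of two below $2\sigma_e$ add up to less than $4\sigma_e$, so $\sum c_ek_e\delta_e\le8\sum c_e\sigma_e\delta_e$.

Now sum over the nodes and use \eqref{eq:sigma}. Arcs into the sink have period $1$ and are covered by \eqref{eq:plain}. The total is at most $136n\Lambda+2n\le B$. \eop

The network on which we run \textsc{Route} only has to be close to a balanced one.

\begin{lemma}
\label{lem:time}
Let $c_e=\gamma_vc^*_e$, where $c^*$ is balanced and $\max\gamma\le2\min\gamma$. For every $u\in[2B+1,\,2B+1+N)^V$, \textsc{Route} on the periodic tapes of $c$ with $x=L^\top u$ returns $\ell^*(x)$ within $\bigO(n^2\log^2n\log H)$ operations.
\end{lemma}
\pf Let $\theta$ and $\xi$ be as in \eqref{eq:xi} for the position $\ell^*(x)$. Since $\Psi(\ell^*(x))=L^\top u$, the function $f_e=c_e(\theta_v-u_v)+\xi_e$ has zero divergence. Fix $y\in V$ and let $g$ be the function of Lemma~\ref{lem:key} for the weights $c^*$. Then $Lg=\gamma_y\mathbf 1_y$, and \eqref{eq:parts} gives
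\[
0=\sum_ef_e\nabla_eg=\gamma_y(\theta_y-u_y)+\sum_e\xi_e\nabla_eg .
\]
The last sum is at most $B\max\gamma$ in absolute value. So $|\theta_y-u_y|\le2B$, and hence $1\le\theta_y\le5B$ for every $y$. In particular $\ell^*(x)\ge0$, and Lemma~\ref{lem:route} applies. By \eqref{eq:harmonic}, the rounds $0,\dots,5B$ of all tapes contain $\bigO(Bn\log n)$ cells. Each costs $\bigO(\log n)$ operations. \eop

\subsection{Balancing the Weights: \textsc{Scale}}
\label{sec:scale}

To use Lemma~\ref{lem:time} we need $\pi$ within a constant factor. Scaling by $\pi$ is a standard step in directed Laplacian solvers \citep{cohen}, and it can be done deterministically in almost-linear time \citep{kyng}. It can also be done by \textsc{Route} itself, on tapes whose cells grow geometrically. This keeps the overhead polylogarithmic.

Choose a state $o$ of the head chain as the sink. Let $c^*_e=\pi_vQ_e$ be the resulting balanced network, where $Q_e=Q(v,a)$. Its periods can be read off from $Q$. Put
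\[
\eta=\frac1{12B},\qquad \tau_j=\frac{\eta}{2H}(1+\eta)^j .
\]
The tape of $v$ now has rounds $j=0,1,2,\dots$. Round $j$ has one cell for each arc $e$ leaving $v$ with $k_e\mid j$. The length of this cell brings the total length labelled $e$ up to $Q_e\tau_{j+k_e}$. The procedure \textsc{Scale} runs \textsc{Route} on these tapes with $x_v=Q(o,v)$. It returns $\lambda_o=1$ and $\lambda_v=\tau_{\theta_v}$, where $\theta_v$ is the round that contains $\ell_v$, or $0$ if $\ell_v=0$.

\begin{lemma}
\label{lem:scale}
\textsc{Scale} takes $\bigO(n^2\log^2n\log^2H)$ operations, and $0.7\le\lambda_v\pi_o/\pi_v\le1.3$ for all states $v$.
\end{lemma}
\pf Let $\lambda^*=\pi/\pi_o$. Its entries lie in $[1/(2H),2H]$ by Lemma~\ref{lem:cut}. At the start of any iteration, or at the end of the run, put $\lambda_v=\tau_{\theta_v}$, $R=\max_{v\in V}\lambda_v/\lambda^*_v$ and $\xi_e=F_e(\ell)-Q_e\lambda_v$.

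By construction $F_e\le Q_e\tau_{\theta_v+k_e}\le Q_e\lambda_v(1+2\eta k_e)$, since $\eta k_e\le1$. If $\theta_v\ge1$ then $\xi_e\ge0$. If $\theta_v=0$ then $\xi_e\ge-Q_e\tau_0\ge-\eta Q_e\lambda^*_v$. In all cases
\[
|\xi_e|\le(2R+1)\,\eta\,k_ec^*_e/\pi_o .
\]
Fix $y\in V$ and take $g$ from Lemma~\ref{lem:key} for $c^*$. Since $x=\dv c^*/\pi_o$, equation \eqref{eq:parts} gives $\sum_vg_vx_v=1/\pi_o$. Applying \eqref{eq:parts} to $F(\ell)$, whose divergence is $x-z$, gives
\[
\frac1{\pi_o}-\sum_vg_vz_v=\frac{\lambda_y}{\pi_y}+\sum_e\xi_e\nabla_eg .
\]
Multiply by $\pi_o$ and use Lemma~\ref{lem:key}:
\begin{equation}
\Big|\frac{\lambda_y}{\lambda^*_y}-1+\pi_o\sum_vg_vz_v\Big|\le\frac{2R+1}{12}. \label{eq:scale}
\end{equation}
Because $x\ge0$, we have $z\ge0$ throughout. So $R\le1+(2R+1)/12$, which means that $R\le1.3$ at all times.

It follows that $\tau_{\theta_v}\le2.6H$, and hence $\theta_v=\bigO(B\log H)$. By \eqref{eq:harmonic}, \textsc{Route} halts after using $\bigO(Bn\log n\log H)$ cells, which gives the runtime. At the end $z=0$, and \eqref{eq:scale} gives $|\lambda_y/\lambda_y^*-1|\le0.3$. \eop

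\subsection{The Sampler}
\label{sec:sampler}

\begin{algorithm}[t]
\caption{\textsc{TapeSample}}
\label{alg:sample}
\begin{algorithmic}[1]
\State $\lambda\gets\textsc{Scale}(Q,H)$ \Comment{once per sentence}
\State $c_{(v,a)}\gets\lambda_vQ(v,a)$ for all edges of positive weight \Comment{the sink is ROOT}
\State draw $u_1,\dots,u_n$ independently and uniformly from $[2B+1,\,2B+1+N)$
\State $\ell\gets\textsc{Route}(\text{periodic tapes of }c,\ L^\top u)$
\State \Return $t(\ell)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:sample} puts the pieces together. Its only random step is line 3.

\begin{theorem}
\label{thm:span}
\textsc{TapeSample} is an unbiased sampler of spanning trees. After $\bigO(n^2\log^2n\log^2H)$ operations of deterministic preprocessing, each sample takes $\bigO(n^2\log^2n\log H)$ operations in the worst case.
\end{theorem}
\pf Put $\gamma_v=\lambda_v/\pi_v$. By Lemma~\ref{lem:scale}, $\max\gamma/\min\gamma\le1.3/0.7<2$. So Lemma~\ref{lem:time} applies with $c^*_e=\pi_vQ_e$. It gives the runtime and shows that $\ell=\ell^*(L^\top u)$. By Lemma~\ref{lem:tiling}, the tree $t$ is returned with probability proportional to $\prod_{e\in t}c_e$. The ratio $c_e/\phi(e)$ depends only on the word that $e$ leaves, and a tree has one arc leaving each word. So this product is proportional to $\phi(t)$. \eop

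The error in $\lambda$ affects the runtime but not the distribution. The output is also insensitive to rounding of the random input, as we show in Appendix~\ref{app:round}.

\section{Extension to Valid Dependency Trees}

The unbiased single-root samplers of \citet{stanojevic} either compute marginals or reject trees. Marginals are computed by matrix inversion, and rejection has no worst-case bound, so we can use neither. Instead we make the ROOT edges infinitesimally light. \citet{root} use a similar penalty to find the best dependency tree. It is affordable here because Lemma~\ref{lem:key} places no lower bound on the weights of arcs into the sink.

Run \textsc{Scale} on the head chain for dependency trees, with word $1$ as its sink. Then form the network on all words, with sink ROOT and weights
\begin{equation}
c_{(v,a)}=\lambda_vQ(v,a)\quad(a\ne0),\qquad c_{(v,0)}=\varepsilon\,\frac{\lambda_v\,\phi(v,0)}{\sum_{b\ne0}\phi(v,b)}, \label{eq:eps}
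\end{equation}
omitting arcs of weight zero. Every cell length and every entry of $L^\top u$ has the form $\alpha+\beta\varepsilon$. Store it as the pair $(\alpha,\beta)$, add and subtract pairs componentwise, and compare them lexicographically. Run lines 3--5 of \textsc{TapeSample} in this arithmetic.

\begin{theorem}
\label{thm:dep}
This procedure is an unbiased sampler of dependency trees, with the bounds of Theorem~\ref{thm:span}. In particular, for positive weights with ratio $W$, one sample takes $\bigO(n^2\log^2n\log^2(nW))$ operations in the worst case, including preprocessing.
\end{theorem}
\pf First let $\varepsilon$ be a positive real number. Let $c^*$ be given by \eqref{eq:eps} with $\pi$ in place of $\lambda$. By stationarity the inner arcs of $c^*$ have zero divergence, and the ROOT arcs only increase it. This gives (B1). Property (B2) is immediate, and (B3) follows from Lemma~\ref{lem:cut}. So $c^*$ is balanced for every $\varepsilon$.

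By Lemmas~\ref{lem:time} and~\ref{lem:scale}, the run with real $\varepsilon$ halts within a bound that depends on neither $\varepsilon$ nor $u$. Call its output $t_\varepsilon(u)$. By Lemma~\ref{lem:tiling}, it equals $t$ with probability proportional to $\phi(t)\varepsilon^{\rho(t)}$, where $\rho(t)\ge1$ is the number of ROOT edges of $t$. Since $Z_D>0$, this distribution converges to $\phi(t)/Z_D$ on dependency trees as $\varepsilon\to0$.

Now fix $u$. The periods and the order of the cells do not depend on $\varepsilon$. Any finite number of lexicographic comparisons agree with the real comparisons once $\varepsilon$ is small enough. So every finite initial part of the run with pairs coincides with the real run for all small $\varepsilon$. The run with pairs therefore halts within the same bound, and its output equals $t_\varepsilon(u)$ for all small $\varepsilon$. By dominated convergence over $u$, its distribution is the limit above. The last claim follows by taking $H=nW$. \eop

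The same procedure solves the perfect sampling problem of \citet{pw} in bounded time when the transition matrix is given.

\begin{corollary}
Let $P$ be an irreducible transition matrix on $n$ states whose expected hitting times are at most $H\ge n$. An exact sample from its stationary distribution can be drawn in $\bigO(n^2\log^2n\log^2H)$ operations in the worst case.
\end{corollary}
\pf Put $\phi(v,a)=P(v,a)$ for $a\ne v$, and $\phi(v,0)=1$. The head chain is $P$ with its holding steps removed, so $H$ is a hitting bound for it. By the Markov chain tree theorem, the stationary probability of $r$ is proportional to the total weight of the trees on the $n$ states that are directed to $r$. So the word attached to ROOT in a sampled dependency tree is stationary. \eop

\section{Conclusion}

We have shown that (1) for unbiased coin samplers of spanning or dependency trees, the optimal worst-case exponent is exactly $\omega$, and (2) with $n$ uniform real numbers, nearly quadratic worst-case time suffices. The choice between speed and predictability thus comes from the way existing samplers use randomness. A coin sampler that matched our bound, even for weights between $1$ and $2$, would prove that $\omega=2$.

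\section*{Limitations}

Our runtime depends on $\log H$, whereas Colbourn's depends only on $n$. For weights that are exponentials of scores, $\log W$ is the range of the scores. If some weights are zero, a hitting bound must be supplied, and for dependency trees the head chain must be irreducible. We have not removed the dependence on $H$.

Exactness refers to real arithmetic, as it does for Colbourn's algorithm. Some such idealization is necessary, because a bounded number of fair bits cannot even produce the probability $1/3$. Theorem~\ref{thm:lower} covers rational operations only, and it separates the two kinds of sampler by a power of $n$ only if $\omega>2$.

The results are theoretical and we have not implemented the sampler. The constant in $B$ is large, and we expect the existing algorithms to remain faster at ordinary sentence lengths. Finally, the sampler does not produce conditional marginals, so it does not replace Colbourn's algorithm in sampling without replacement.

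\appendix

\section{\textsc{Route} with Dynamic Trees}
\label{app:trees}

The dynamic trees of \citet{st} store a rooted forest with a value on each arc. They support linking a root to a node of another tree, cutting an arc, finding a root, finding the minimum value on the path to a root, and adding a constant along that path. The structure is deterministic. Each operation takes $\bigO(\log n)$ time and only adds, subtracts and compares values. We use it as in their blocking flow algorithm.

The forest holds some of the current next arcs, each with its room as its value. It starts empty. An arc leaving $r$ is linked only when $z_r\ge0$, and $z_r$ then stays non-negative. To run an iteration from $v$, find the root $r$ of the tree of $v$. There are three cases.
\begin{itemize}
\item If $r=o$ or $z_r<0$, the required path is the tree path from $v$ to $r$.
\item Otherwise let $(r,a)$ be the next arc of $r$. If $a$ is in another tree, link $r$ to $a$ and find the root again.
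\item If $a$ is in the same tree, the required cycle consists of $(r,a)$ and the tree path from $a$ to $r$.
\end{itemize}
One minimum query and one path update carry out the advance. The room of the unlinked arc $(r,a)$ is stored directly. Each node whose room has dropped to zero moves on to its next cell, and its arc is cut if it was linked. Such arcs are found by further minimum queries.

If $K$ cells are used up, there are at most $K$ cuts, $K+n$ links and $K+n$ iterations. The total cost is $\bigO((n+K)\log n)$.

The tapes are never stored. We sort the arcs of each node by period once, in $\bigO(n^2\log n)$ operations overall. Since periods are powers of two, the arcs of any round form a prefix of this list. The prefix is nonempty, because every node has an arc of period $1$. So each new cell is produced in constant time. For \textsc{Scale} we also keep a table of the $\bigO(B\log H)$ numbers $\tau_j$.

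\section{Rounding the Random Input}
\label{app:round}

\begin{lemma}
In \textsc{TapeSample} for spanning trees, replace $x=L^\top u$ by any $x'$ with $\|x'-x\|_1\le\delta$, where $x'$ may depend on $u$. Except with probability at most $2n\delta/\min_ec_e$, the algorithm returns the same tree within the same time bound.
\end{lemma}
\pf By the proof of Lemma~\ref{lem:tiling}, the position $\ell^*(x)$, reduced modulo the lengths $Nd_v$, is uniform on a union of boxes. So each coordinate is uniform in its cell, and that cell has length at least $\min_ec_e$. Except with the stated probability, every coordinate is more than $\delta$ away from both ends of its cell.

On this box the inverse of $\Psi$ has matrix $(I-M_t)^{-1}$. Its entry $(a,v)$ is $1$ if $a$ lies on the tree path from $v$, including $v$ itself, and $0$ otherwise. The point $\ell^*(x)+(I-M_t)^{-1}(x'-x)$ therefore lies in the same box, and so it is $\ell^*(x')$. Lemma~\ref{lem:route} applies to it with the same number of cells. \eop

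For integer weights, the slack between $1.3/0.7$ and $2$ lets us scale up and round the ratios $c_e/\phi(e)$, one for each word, so that all $c_e$ are integers. If $x$ is then rounded to $b$ fractional bits, \textsc{Route} runs exactly in fixed-point arithmetic. It returns the ideal sample except with probability at most $2n^22^{-b}$.

\end{document}
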